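# CONDITIONAL QUANTILE ANALYSIS WITHOUT DIMENSION REDUCTION WHEN THE LAW OF THE CURVES VARIES SMOOTHLY WITH AGE

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** Conditional quantiles given a curve are usually estimated after reducing the curve to a few principal components. We show that this reduction can be replaced by pooling the estimating equations over small shifts in age. Suppose that the reference curves are sub-Gaussian, Hölder continuous and fully observed on a slightly enlarged interval, and that second moments and estimating equations have smoothness γ as functions of the shift. Then functional binary regression and functional quantile regression attain mean squared error $n^{-2\gamma/(2\gamma+1)}$, provided that the true index meets a logarithmic approximation condition, which is far weaker than having a square integrable slope. The exponent does not involve the eigenvalues of the covariance, and it is minimax for the probit model. For stationary curves and square integrable slopes the error is $O(n^{-1}\log n)$, although every estimator that uses only the predictor–response pairs is polynomially slower in the worst case. The main tool is a relative error bound for the shift-averaged sample covariance that holds for all linear functionals at once, up to an exponentially small remainder.

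**KEY WORDS:** Conditional Reference Chart, Distribution Regression, Functional Data Analysis, Ill-posed Problem, Local Stationarity, Minimax Rate.

## 1. Introduction

A conditional growth chart gives the quantiles of a child's future height in the light of that child's own growth history. Wei and He (2006) conditioned on a few earlier measurements. Chen and Müller (2012) conditioned on the whole curve up to a variable age $s$. They regress the indicators $I(Y\le y)$ on the first $p$ functional principal components (FPCs) and invert the fitted distribution function. They prove consistency for a suitable sequence $p\to\infty$, treating the FPCs as known and independent. This leaves open how large a reference sample is needed in order to condition on an entire history.

Existing theory treats this question as an ill-posed inverse problem. Optimal rates are known for linear models (Cai and Hall, 2006; Cai and Yuan, 2012), generalized linear models (Dou *et al.*, 2012), quantile regression (Kato, 2012), discretely observed curves (Yan and Yao, 2026) and functional autoregression (Mas and Roche, 2026). They are governed by the decay of the eigenvalues and by the regularity of the slope relative to the covariance. Such regularity is doubtful when the response is a later value of the same curve. The best predictor may then involve the last observed value, and need not have a square integrable slope (Kneip and Liebl, 2020; Berrendero *et al.*, 2020).

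A growth study contains more than the regression pairs. A child who supplies a history up to age 12 and a height at age 13 also supplies a history up to age 12.1 and a height at age 13.1, and the two pairs have nearly the same distribution. We show that pooling such shifted copies almost removes the ill-posedness. With shifts of order $1/N$, the estimation variance is that of a model with $N$ parameters, while the fit uses all directions whose eigenvalues exceed $e^{-N/8}$.

The results require fully observed, sub-Gaussian and Hölder continuous reference curves, whose law varies smoothly with age in the sense of section 5. The record of the new child may be a continuous history or irregularly timed visits. Under a logarithmic approximation condition, the exponent in the rate depends only on the smoothness in age. For a broad class of Gaussian curves, including all stationary ones whose spectral density is bounded above and below by multiples of $(1+|\omega|)^{-a}$, we verify every condition. For these, a later value can be charted from the whole history at a nearly parametric rate, with no assumption on the slope. We also prove that estimators confined to the regression pairs cannot in general do as well.

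Pooling over shifts is a familiar device. It appears in landmark supermodels (van Houwelingen, 2007), functional convolution models (Asencio *et al.*, 2014), locally stationary time series (Dahlhaus, 1997; Ding and Zhou, 2023) and data augmentation (Chen *et al.*, 2020). Error bounds for covariance estimators averaged under a symmetry (Cai *et al.*, 2013; Eldar *et al.*, 2020; Nembe, 2026) are typically absolute, whereas inversion needs relative accuracy in directions of very small variance. Accuracy of the latter kind is available by wavelet tapering for pseudodifferential covariances (Harbrecht *et al.*, 2024), which are smooth off the diagonal. We do not assume such smoothness.

Our proof borrows three ideas: the decomposition of a tapered estimator into small blocks (Cai *et al.*, 2010), the time–bandwidth count of dimensions (Landau and Pollak, 1962), and the analysis of stochastic approximation (Nemirovski *et al.*, 2009).

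Section 2 sets up the model, section 3 defines the estimator and section 4 gives two examples. The theorems are stated in section 5, their limitations are discussed in section 6, and the proofs are in the Appendix.

## 2. Modeling Conditional Distributions Given a Growth Record

Let $X$ be a process with continuous paths on $[-\eta,T+\eta]$, where the margin $\eta>0$ is fixed but may be small. Put $\mathcal T=[0,T]$. The response $Y=Y_0$ is embedded in a measurable process $Y_u$, $|u|\le\eta$. For the height at a later age $\tau$ we take $Y_u=X(\tau+u)$. For an outcome without a time argument we take $Y_u=Y$. The reference sample consists of $n$ independent copies of $(X,Y_\cdot)$.

An *index* is a pair $L=(\beta_0,\beta)$ consisting of a number and a finite signed measure on $\mathcal T$. Its value after a shift by $u$, and two measures of its size, are

$$L_u=\beta_0+\int X(t+u)\,\beta(dt),\qquad \|L\|=(EL_0^2)^{1/2},\qquad |L|_1=|\beta_0|+\|\beta\|_{TV}.\tag{1}$$

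The ages at which a new child has been observed are described by a probability measure $\nu$ on $\mathcal T$. The child's *record* $X_\nu$ is the restriction of $X$ to the support of $\nu$. The uniform distribution on $[0,s]$ gives a complete history, and a discrete $\nu$ gives a list of visits.

Let $\mathcal B=\mathbb R\oplus L^2(\nu)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|_2$, and put $x(u)=(1,X(\cdot+u))\in\mathcal B$. Each $b=(b_0,b_1)\in\mathcal B$ defines an *index of the record*, $L(b)=(b_0,b_1\nu)$. It satisfies $L_u(b)=\langle b,x(u)\rangle$ and $|L(b)|_1^2\le2|b|_2^2$.

Let $L^*$ be a mean square limit of variables $L_0(b)$. For a fixed threshold $y$ or a fixed level $\alpha$, we consider the models

$$F(y\mid X_\nu)=H(L^*)\qquad\text{and}\qquad Q(\alpha\mid X_\nu)=L^*,\tag{2}$$

where $F$ and $Q$ are the conditional distribution and quantile functions of $Y$, and $H$ is an inverse link. The first contains the time-varying model of Chen and Müller (2012), and the second contains the model of Cardot *et al.* (2005). Their residual functions are, respectively,

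$$\psi(v,z)=I(v\le y)-H(z)\qquad\text{and}\qquad\psi(v,z)=\alpha-I(v\le z).\tag{3}$$

In both cases $|\psi|\le1$.

The ill-posedness of the problem is measured by

$$A(\rho)=\min_{b\in\mathcal B}\big[E\{L_0(b)-L^*\}^2+\rho|b|_2^2\big]=\sum_k\frac{\rho z_k^2}{\lambda_k+\rho}.\tag{4}$$

Here $\lambda_k$ are the positive eigenvalues of $\Gamma=E\{x(0)\otimes x(0)\}$, and $z_k$ are the coefficients of $L^*$ on the corresponding standardized scores. A square integrable slope means that $\sum z_k^2/\lambda_k<\infty$, and gives $A(\rho)=O(\rho)$.

For the rate $n^{-2\gamma/(2\gamma+1)}$ we need only

$$A(\rho)\le K\{\log(1/\rho)\}^{-2\gamma},\qquad0<\rho\le1/2.\tag{5}$$

Splitting the sum in (4) at $\lambda_k=\rho^{1/2}$ shows that (5) holds for some $K$ whenever $\sum z_k^2\log^{2\gamma}(2+1/\lambda_k)<\infty$.

## 3. Estimating the Model by Pooling Neighbouring Ages

Fix integers $r\ge1$ and $N\ge2$, which act as kernel order and inverse bandwidth. Let

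$$w(v)\propto\Big\{\frac{\sin(Nv)}{Nv}\Big\}^{r+1}(1-v^2)_+^N,\qquad\int w^2=1.\tag{6}$$

The first factor concentrates the shifts at scale $1/N$. The second confines them to a bounded interval while leaving $w$ almost band limited. Let $U$ have density $w^2$, and let $\Lambda_j$ be the distribution of $j\eta U/r$. The shifts are weighted by the signed measure

$$\Lambda=\sum_{j=1}^r(-1)^{j-1}\binom rj\Lambda_j,$$

which has total mass one. Writing $L_{iu}$ for the value of $L_u$ on curve $i$, we estimate $\|L\|^2$ by

$$\hat V(L)=\frac1n\sum_{i=1}^n\int L_{iu}^2\,\Lambda(du).\tag{7}$$

Thus the sample second moment surface is smoothed parallel to its diagonal, and in no other direction.

To fit (2), set $\rho=e^{-N/8}$ and split the sample into parts of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. From the first part compute the operator

$$\hat S=\frac1{n_1}\sum_i\int x_i(u)\otimes x_i(u)\,\Lambda(du)+\rho I.$$

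If $\hat S\ge\rho I/2$ fails, put $\hat b=0$. Otherwise number the remaining subjects $1,\dots,n_2$, and give subject $i$ the pooled estimating function

$$\Psi_i(b)=\int\psi\{Y_{iu},\langle b,x_i(u)\rangle\}\,x_i(u)\,\Lambda(du)-\rho b.$$

Starting from $b^{(1)}=0$, make one pass through these subjects:

$$b^{(i+1)}=\Pi\Big\{b^{(i)}+\frac{\kappa}{i+1}\hat S^{-1}\Psi_i(b^{(i)})\Big\},\qquad\hat b=b^{(n_2+1)}.\tag{8}$$

Here $\kappa$ is a step size constant, $R$ is an upper bound for $(EL^{*2})^{1/2}$, and $\Pi$ is the radial projection onto $\{b:\langle b,\hat Sb\rangle\le4R^2\}$.

For a new child the fitted index is $\hat L=L_0(\hat b)$, which depends only on that child's record. We put $\hat F(y\mid X_\nu)=H(\hat L)$ in the first model and $\hat Q(\alpha\mid X_\nu)=\hat L$ in the second. In the first model, quantiles within a range $[y_1,y_2]$ are obtained by rearrangement (Chernozhukov *et al.*, 2010):

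$$\hat Q(\alpha\mid X_\nu)=y_1+\int_{y_1}^{y_2}I\{\hat F(y\mid X_\nu)<\alpha\}\,dy.\tag{9}$$

## 4. Two Examples

The first example shows what truncation loses. Let $X(t)=W(1+t)$ for a Brownian motion $W$, with $\eta<1$. Let the record be the history on $[0,s]$, and let $Y_u=X(\tau+u)$ with $s<\tau\le T$. Then

$$F(y\mid X_\nu)=\Phi\big[\{y-X(s)\}/(\tau-s)^{1/2}\big].$$

The covariance on $[0,s]$ has eigenvalues $\omega_k^{-2}$ and eigenfunctions proportional to $\cos\{\omega_k(s-t)\}$, where $\omega_k\tan(\omega_ks)=1$. The first $p$ FPCs therefore leave an unexplained variance of order $1/p$ in $X(s)$. Balancing this against the usual estimation variance $p/n$ gives only $n^{-1/2}$.

In contrast, $EL_u^2=\|L\|^2+u\beta(\mathcal T)^2$ is linear in $u$, with $\beta(\mathcal T)^2\le\|L\|^2$. Averaging $X$ over $[s-\rho^{1/2},s]$ shows that $A(\rho)=O(\rho^{1/2})$. Theorem 2 below applies with every $\gamma$, and gives the rate $n^{-1+\epsilon}$ for any $\epsilon>0$.

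The second example shows that smoothness in age need not restrict the shape of the slope. Fix $a\in(1,2]$. By Pólya's criterion, $G_0(t)=(1-|t|^{a-1})_+$ is a stationary covariance. Denote its spectral density by $f_0$. For any function $g$ on $[0,1]$ with $\int|g|\le1/4$, put

$$G_g(t)=G_0(t)+\int_0^1g(v)\{G_0(t-3+v)+G_0(t+3-v)\}\,dv.\tag{10}$$

This is again a stationary covariance. Its spectral density is $f_0(\omega)[1+2\int g(v)\cos\{\omega(3-v)\}dv]$, which lies between $f_0/2$ and $3f_0/2$.

We have $G_g=G_0$ on $[-1,1]$, and $G_g(3-t)=\int g(v)G_0(t-v)\,dv$ for $t\in[0,1]$. For the centered Gaussian process with covariance $G_g$, the law of the history on $[0,1]$ is thus free of $g$, while

$$E\{X(3)\mid X_{[0,1]}\}=\int_0^1g(t)X(t)\,dt.\tag{11}$$

So every sufficiently small slope, however irregular, occurs for a process whose law does not change with age at all.

## 5. Asymptotic Properties

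Fix $\gamma>0$, $\theta\in(0,1]$ and $K\ge1$. The $\gamma$-Hölder norm of a function is the sum of the supremum norms of its derivatives of orders $0,\dots,\lceil\gamma\rceil-1$ and the Hölder constant of order $\gamma-\lceil\gamma\rceil+1$ of the last of these.

**(A.1)** Every finite linear combination $\zeta$ of $1$ and values of $X$ on $[-\eta,T+\eta]$ has sub-Gaussian norm at most $K(E\zeta^2)^{1/2}$.

This property passes to mean square limits. It holds for Gaussian processes, and for processes whose standardized FPCs are independent and uniformly sub-Gaussian. Independence itself is not required.

**(A.2)** The $\theta$-Hölder norm $M$ of $X$ on $[-\eta,T+\eta]$ satisfies $EM^2\le K$.

The exponent $\theta$ may be arbitrarily small, and affects only constants.

**(A.3)** For every index $L$, the function $u\mapsto EL_u^2$ has $\gamma$-Hölder norm at most $K\|L\|^2$ on $[-\eta,\eta]$.

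This is the central assumption. It says that the mean square of any height, increment or other linear feature changes smoothly with the age at which the feature is taken, relative to its own size.

**(A.4)** We have $EL^{*2}\le R^2$. The function $m(z)=E\{\psi(Y,z)\mid X_\nu\}$ satisfies $E\{m(L^*)L_0(b)\}=0$ for all $b\in\mathcal B$. For a positive nonincreasing function $k$ and all $z<z'$,

$$k(|z|+|z'|+|L^*|)\,(z'-z)\le m(z)-m(z')\le K(z'-z).$$

Under either model in (2), $m(L^*)=0$. The condition also allows a misspecified model, with $L^*$ the solution of the population estimating equations. The inequalities hold for the logit and probit links. For quantile regression they hold if the conditional density of $Y-L^*$ is uniformly bounded above, and uniformly bounded away from zero on compact sets.

**(A.5)** For all indices $L,L'$ of the record with $\|L'\|\le3R$, the function $u\mapsto E\{\psi(Y_u,L'_u)L_u\}$ has $\gamma$-Hölder norm at most $K\|L\|$ on $[-\eta,\eta]$.

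When $Y_u=Y$, this requires smooth cross-moments between response and curve, and so does restrict the slope. When $Y_u=X(\tau+u)$, example (10) shows that it need not.

For Gaussian curves, (A.5) reduces to a condition on second moments. Suppose that $(X,Y_\cdot)$ is Gaussian with $EY^2\le K$, that (A.3) remains true when multiples of $Y_u$ are added to $L_u$, and that $\operatorname{var}(Y_u-L_u)\ge1/K$ for all $u$ and all indices of the record. Then (A.5) holds, with a larger constant, for logit, probit and quantile regression (Lemma 3). For the binary regressions, $Y_u$ may then be replaced by any unknown strictly increasing transformation of it.

We speak of the *stationary case* when the joint law of $\{X(t+u)\}_{t\in\mathcal T}$ and $Y_u$ is free of $u$. Conditions (A.3) and (A.5) are then automatic. Put $\delta_N=e^{-N/16}$ in this case, and $\delta_N=N^{-\gamma}$ otherwise.

Throughout, $r\ge\gamma$ and $\rho=e^{-N/8}$. Constants may depend on $T,\eta,r$ and the quantities $\gamma,\theta,K,R,k$ in the conditions. They do not otherwise depend on the distribution or on $\nu$.

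**Theorem 1.** *Assume (A.1)–(A.3), and let $2\le N\le n$. With probability at least $1-Ce^{-N/4}$, simultaneously for all indices $L$,*

$$\big|\hat V(L)-\|L\|^2\big|\le C\{\delta_N+(N/n)^{1/2}\}\big(\|L\|^2+\rho|L|_1^2\big).$$

For $N\asymp n^{1/(2\gamma+1)}$, the min–max principle shows that all eigenvalues of $\Gamma$ above $\rho$ are estimated with relative error $O(n^{-\gamma/(2\gamma+1)})$, for all records at once. When the eigenvalues decay polynomially, their number exceeds every power of $n$. The unpooled sample operator has rank at most $n$.

**Theorem 2.** *Assume (A.1)–(A.5). There are constants $\kappa_0$ and $N_0$ such that, for $\kappa\ge\kappa_0$ and $N_0\le N\le n/N_0$,*

$$E(\hat L-L^*)^2\le C\Big\{\delta_N^2+\frac Nn+A(e^{-N/8})\Big\}.\tag{12}$$

*The expectation is over the reference sample and an independent new child, and $C$ may also depend on $\kappa$. In particular, the following hold for large $n$.*

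*(a) Under (5), the choice $N=\lceil n^{1/(2\gamma+1)}\rceil$ gives $E(\hat L-L^*)^2\le Cn^{-2\gamma/(2\gamma+1)}$.*

*(b) In the stationary case, if $A(\rho)\le K\rho^q$ for some $q\in(0,1]$ and all $\rho\le1$, the choice $N=\lceil8q^{-1}\log n\rceil$ gives $E(\hat L-L^*)^2\le C(qn)^{-1}\log n$.*

*Under the first model in (2), the same bounds hold for $E\{\hat F(y\mid X_\nu)-F(y\mid X_\nu)\}^2$.*

For a finite list of visits, $A(\rho)\le\rho R^2/\lambda_{\min}$, where $\lambda_{\min}$ is the smallest positive eigenvalue of $\Gamma$. The number and spacing of the visits therefore leave the rate in (a) unchanged as long as $\lambda_{\min}\ge e^{-N/16}$.

Suppose next that the first model and the conditions for (a) hold uniformly in $y\in[y_1,y_2]$. Let $Q_c$ be the true conditional quantile clipped to this range. It is given by (9) with $F$ in place of $\hat F$, so

$$E\int_0^1|\hat Q-Q_c|\,d\alpha\le\int_{y_1}^{y_2}E|\hat F-F|\,dy=O(n^{-\gamma/(2\gamma+1)}).$$

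In this model $\gamma\le r$ need not be known. Choosing $N\le n$ by squared error on a third part of the sample costs a constant factor and an additional $O(n^{-1}\log n)$ (Györfi *et al.*, 2002, Theorem 7.1).

All the conditions can be verified for Gaussian oscillatory processes in the sense of Priestley (1965). Let $Z$ be Hermitian Gaussian white noise, and consider the real process

$$X(t)=\mu(t)+\int B(t,\omega)e^{\mathrm i\omega t}\,dZ(\omega),\qquad t\in\mathbb R,$$

where $\mu$ is infinitely differentiable. Write $\hat\beta(\omega)=\int e^{\mathrm i\omega t}\beta(dt)$. Suppose that, for some $a>1$ and $c>0$, all $j\ge0$ and all finite signed measures $\beta$ on $[-\eta,T+\eta]$,

$$|\partial_t^jB(t,\omega)|\le C_j(1+|\omega|)^{-a/2},\qquad\operatorname{var}\Big(\int X\,d\beta\Big)\ge c\int\frac{|\hat\beta(\omega)|^2}{(1+|\omega|)^a}\,d\omega.\tag{13}$$

No smoothness in $\omega$ is required. Stationary processes with spectral density between two multiples of $(1+|\omega|)^{-a}$ qualify, including Matérn processes of every order. So do their products with smooth positive functions of age.

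**Corollary.** *Assume (13). Let the record be the history on $[0,s]$, and let $Y_u=X(\tau+u)$ with $0<s<\tau\le T$. For every $\epsilon>0$ and suitable $r,N,R,\kappa$, the probit estimator of $F(y\mid X_\nu)$ and the quantile regression estimator of $Q(\alpha\mid X_\nu)$ have mean squared error $O(n^{-1+\epsilon})$. If $X$ is stationary, the error is $O(n^{-1}\log n)$. Here the constants and the tuning may depend on the process and on $s,\tau,y,\alpha,\epsilon$.*

The last theorem shows that the rate in Theorem 2(a) is sharp, and that the neighbouring ages are needed. In it, $T=1$, the record is the history on $[0,1]$, $H=\Phi$, and the risk is $E\{\hat F(0\mid X_\nu)-F(0\mid X_\nu)\}^2$.

**Theorem 3.** *(a) Let $\theta<1/2$, $R=1$ and $k=\Phi'$, and let $K$ be sufficiently large. Over all laws that satisfy the probit model, (A.1)–(A.5) and (5), the minimax risk is of exact order $n^{-2\gamma/(2\gamma+1)}$.*

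*(b) Let $a\in(1,2]$ and $Y_u=X(3+u)$. Consider all centered stationary Gaussian processes with unit variance and $E\{X(t)-X(0)\}^2\le3|t|^{a-1}$, for which $F(0\mid X_\nu)=\Phi(\int_0^1b_1X)$ with $\int b_1^2\le1$. For every fixed $\eta>0$, the estimator of Theorem 2(b) has maximal risk $O(n^{-1}\log n)$ over this class. Every estimator that uses only the pairs $(X_i|_{[0,1]},Y_i)$ has maximal risk at least $cn^{-a/(a+1)}$ for large $n$, where $c>0$.*

## 6. Discussion

Truncation uses a single number $p$ to control both the variance and the smallest eigenvalue that can be reached. In (12) these two roles are separated. The variance grows linearly in $N$, while the eigenvalue threshold falls exponentially. Under (5), the bias that remains is of the same order as the bias from treating neighbouring ages as alike, which explains why the rate is that of one-dimensional smoothing. This does not conflict with the known minimax bounds for functional regression, which concern the regression pairs and classes defined through the slope.

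The results have several limitations. The reference curves must be observed completely, including a margin on both sides of the ages used, so sparse reference samples are not covered. Condition (A.3) excludes curves whose order of roughness changes with age. The bounds are in mean square at each threshold or level, and their constants depend on $R$. They concern the recursion (8), and we have not analyzed the exact root of the pooled estimating equations. We do not know whether the term $A(\rho)$ in (12), or the logarithm in the stationary case, can be removed. Finite sample performance has not been studied.

## Appendix: Auxiliary results and proofs

We first prove three lemmas. Write $w_j(u)=\eta_j^{-1/2}w(u/\eta_j)$ with $\eta_j=j\eta/r$, so that $\Lambda_j$ has density $w_j^2$.

**Lemma 1.** *(a) If $\varphi$ has $\gamma$-Hölder norm at most one on $[-\eta,\eta]$, then $|\int\varphi\,d\Lambda-\varphi(0)|\le CN^{-\gamma}$.*

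*(b) The functions $w_j$ and $w_j'$ are bounded by $CN^{3/2}$. There are an integer $D\le CN$ and bounded continuous functions $p_0,\dots,p_{D-1}$ such that*

$$\Big|w_j(v-t)-\sum_{d<D}t^dp_d(v)\Big|\le CN2^{-N},\qquad v\in\mathbb R,\ t\in\mathcal T.$$

*Proof.* Let $w_0$ be the unnormalized function in (6). Restricting the integral to $|v|\le1/(2N)$ gives $\int w_0^2\ge c/N$. Also $|w_0(v)|\le\min(1,|Nv|^{-r-1})$ and $|w_0'|\le CN$. This gives the bounds on $w_j$ and $w_j'$, as well as $E|U|^\gamma\le CN^{-\gamma}$.

Up to sign, $\int\varphi\,d\Lambda-\varphi(0)$ is the expected $r$th difference of $\varphi$ at zero with step $\eta U/r$. Since $r\ge\gamma$, this difference is bounded by $C|U|^\gamma$, which proves (a).

By Rodrigues' formula for the Legendre polynomials, the $N$th derivative of $(1-v^2)_+^N$ is bounded by $2^NN!$. Its lower derivatives are continuous. Its Fourier transform is therefore bounded by $2(2N/|\omega|)^N$. The other factor of $w_0$ is the characteristic function of a distribution on $[-(r+1)N,(r+1)N]$. Hence

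$$|\hat w_0(\omega)|\le2(4N/|\omega|)^N\qquad\text{for }|\omega|\ge(2r+8)N,$$

and the integral of $|\hat w_0|$ over this range is at most $64\cdot2^{-N}$. After normalizing and rescaling, there is $\Omega\le CN$ with $\int_{|\omega|>\Omega}|\hat w_j|\le CN^{1/2}2^{-N}$. Moreover $|\hat w_j|\le(2\eta)^{1/2}$.

In the Fourier inversion formula for $w_j(v-t)$, discard the range $|\omega|>\Omega$. Replace the exponential factor that contains $t$ by its Taylor polynomial of degree $D-1$, where $D=\max(N,\lceil2e\Omega T\rceil)$. The Taylor remainder is at most $(\Omega T)^D/D!\le2^{-N}$, and (b) follows. ∎

The next lemma uses no smoothness in age. It will be applied both to the whole sample and to a single curve.

**Lemma 2.** *Assume (A.1) and (A.2), and fix $j\le r$ and $n\ge1$. Put $V_i(L)=\int L_{iu}^2\Lambda_j(du)$ and $\bar M=n^{-1}\sum M_i^2$. There is a random variable $\varepsilon_n\ge0$ with*

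$$P\Big[\varepsilon_n>C\Big\{\Big(\frac{N+x}n\Big)^{1/2}+\frac{N+x}n\Big\}\Big]\le2e^{-x},\qquad x>0,\tag{14}$$

*such that almost surely, for all indices $L$,*

$$\Big|\frac1n\sum_iV_i(L)-EV_1(L)\Big|\le\varepsilon_nEV_1(L)+Ce^{-N/2}(1+\varepsilon_n+\bar M)|L|_1^2.\tag{15}$$

*Proof.* Consider one curve and omit $i$. Let $\omega_l=\pi l/\eta$ for $l\in\mathbb Z$. Parseval's identity on $[-\eta,\eta]$ gives $V(L)=\sum_l|f_l|^2$, where $f_l$ are the Fourier coefficients of $u\mapsto w_j(u)L_u$. Substituting $v=t+u$,

$$(2\eta)^{1/2}f_l=\beta_0\int w_j(u)e^{-\mathrm i\omega_lu}du+\int e^{\mathrm i\omega_lt}\Big\{\int_{-\eta}^{T+\eta}w_j(v-t)X(v)e^{-\mathrm i\omega_lv}dv\Big\}\beta(dt).$$

Define $\tilde f_l$ by replacing $w_j(v-t)$ with the polynomial of Lemma 1(b). Then $\tilde f_l$ is a complex linear combination of $1$ and the $D$ variables

$$\int_{-\eta}^{T+\eta}p_d(v)X(v)e^{-\mathrm i\omega_lv}\,dv,\qquad d<D.$$

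The real and imaginary parts of $\tilde f_l$ thus lie in a real space $\mathcal Z_l$ of dimension at most $2D+1$. This space does not depend on $L$, and its elements satisfy the bound in (A.1).

To bound the replacement error, apply Minkowski's inequality to the integral with respect to $\beta$. For fixed $t$, cut $[-\eta,T+\eta]$ into boundedly many intervals of length at most $2\eta$, and apply Bessel's inequality on each. This gives

$$\Big(\sum_{l\in\mathbb Z}|f_l-\tilde f_l|^2\Big)^{1/2}\le CN2^{-N}M|L|_1.$$

The function $w_j(u)L_u$ vanishes at $\pm\eta$. Its periodic extension has $\theta$-Hölder norm at most $CN^{3/2}(1+M)|L|_1$. With $J=\lceil2^{N/\theta}\rceil$, Jackson's theorem therefore gives

$$\Big(\sum_{|l|>J}|f_l|^2\Big)^{1/2}\le CN^{3/2}2^{-N}(1+M)|L|_1.$$

Put $\tilde V(L)=\sum_{|l|\le J}|\tilde f_l|^2$. The last two displays bound $|V^{1/2}-\tilde V^{1/2}|$. Since $V^{1/2}\le(1+M)|L|_1$ and $N^{3/2}2^{-N}\le Ce^{-N/2}$, we obtain

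$$|V(L)-\tilde V(L)|\le Ce^{-N/2}(1+M^2)|L|_1^2.\tag{16}$$

Let $\varepsilon_n$ be the smallest number such that $|n^{-1}\sum_i\zeta_i^2-E\zeta^2|\le\varepsilon_nE\zeta^2$ for all $\zeta\in\mathcal Z_l$ and all $|l|\le J$. For a single sub-Gaussian space of dimension $d$, the corresponding number exceeds $C[\{(d+x)/n\}^{1/2}+(d+x)/n]$ with probability at most $2e^{-x}$ (Vershynin, 2012, Theorem 5.39, applied to an orthonormal basis). Both $2D+1$ and $\log(2J+1)$ are at most $CN$, so a union bound gives (14).

Summing over $l$ and over real and imaginary parts gives $|n^{-1}\sum_i\tilde V_i-E\tilde V|\le\varepsilon_nE\tilde V$ for every $L$. Applying (16) to each curve and in expectation yields (15). ∎

**Lemma 3.** *The Gaussian conditions stated after (A.5) imply (A.5), with a larger constant, for logit, probit and quantile regression.*

*Proof.* For bounded $f$, let $\varphi_f(m,v)$ be the expectation of $f$ under $N(m,v)$. If $(\xi,\zeta)$ is Gaussian and $\xi$ has mean $m$ and variance $v$, Stein's identity gives

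$$E\{f(\xi)\zeta\}=\varphi_f(m,v)E\zeta+\partial_m\varphi_f(m,v)\operatorname{cov}(\xi,\zeta).$$

We use this with $\zeta=L_u$ in two cases: $f=H$ with $\xi=L'_u$, and $f$ an indicator with $\xi=Y_u$ or $\xi=Y_u-L'_u$. Since $\partial_v\varphi_f=\partial_m^2\varphi_f/2$, all derivatives of $\varphi_f$ are bounded on $v\ge0$ in the first case, and on $v\ge1/K$ in the second.

Constants are indices, so polarization of (A.3) controls both means and covariances. As functions of $u$, $m$ and $v$ have bounded $\gamma$-Hölder norms, while $E\zeta$ and $\operatorname{cov}(\xi,\zeta)$ have norms at most $C\|L\|$. Such bounds are preserved by products and by composition with $\varphi_f$ and $\partial_m\varphi_f$. ∎

### Proof of Theorem 1.

Apply Lemma 2 with $x=N$ for each $j\le r$. By Markov's inequality, $P(\bar M>e^{N/4})\le Ke^{-N/4}$. By (A.3), $EV_1(L)\le K\|L\|^2$. Hence, with probability at least $1-Ce^{-N/4}$,

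$$|\hat V(L)-E\hat V(L)|\le C(N/n)^{1/2}\|L\|^2+Ce^{-N/4}|L|_1^2\qquad\text{for all }L.$$

Here $e^{-N/4}\le C\delta_N\rho$. By Lemma 1(a) and (A.3), $|E\hat V(L)-\|L\|^2|\le CN^{-\gamma}\|L\|^2$. In the stationary case this bias is zero. ∎

### Proof of Theorem 2.

Let $S=\Gamma+\rho I$, and write $\|b\|_S^2=\langle b,Sb\rangle$, with the same notation for other positive operators. For $N_0$ large, Theorem 1 shows that the event

$$\mathcal E=\{S/2\le\hat S\le2S\}$$

has probability at least $1-Ce^{-N/4}$. Until the last step, we condition on the first part of the sample and assume that $\mathcal E$ occurs.

Let $b^\circ=S^{-1}E\{L^*x(0)\}$ be the minimizer in (4), and put $L^\circ=L_0(b^\circ)$. Then $\|b^\circ\|_S^2=E(L^*L^\circ)\le R\|b^\circ\|_S$. Thus $b^\circ$ lies in the ball $\{\|b\|_{\hat S}\le2R\}$. Every $b$ in this ball satisfies $\|b\|_S\le3R$. Fix such a $b$, and put $d=b-b^\circ$ and $\zeta=L_0(d)$.

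We first bound the mean of $\Psi_i(b)$. By (A.1), $E\zeta^4\le C_1(E\zeta^2)^2$. Choose $z_0$ with $(7R/z_0)^2\le1/(4C_1)$. The event $\{|L_0(b)|+|L^\circ|+|L^*|>z_0\}$ then has probability at most $1/(4C_1)$. By the Cauchy–Schwarz inequality it carries at most half of $E\zeta^2$. So (A.4) gives

$$E\big([m\{L_0(b)\}-m(L^\circ)]\zeta\big)\le-\mu_0E\zeta^2,\qquad\mu_0=\min\{1,k(z_0)/2\}.$$

Also by (A.4),

$$E\{m(L^\circ)\zeta\}=E[\{m(L^\circ)-m(L^*)\}\zeta]\le KA(\rho)^{1/2}\|d\|_S.$$

The ridge term satisfies $-\rho\langle b,d\rangle\le-\rho|d|_2^2+A(\rho)^{1/2}\|d\|_S$.

By (A.5) and Lemma 1(a), replacing $\Lambda$ with the point mass at zero changes $E\langle\Psi_i(b),d\rangle$ by at most $C\delta_N\|d\|_S$. In the stationary case there is no change. Combining these bounds,

$$\begin{aligned}E\langle\Psi_i(b),d\rangle&\le-\mu_0\|d\|_S^2+C\{\delta_N+A(\rho)^{1/2}\}\|d\|_S\\&\le-\frac{\mu_0}4\|d\|_{\hat S}^2+C\{\delta_N^2+A(\rho)\}.\end{aligned}\tag{17}$$

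Next we bound the second moment. Apply Lemma 2 with $n=1$ to curve $i$. By (14), $E\varepsilon_1\le CN$. Together with (A.2) and (A.3), this yields a random variable $\Xi_i$ with $E\Xi_i\le CN$ such that

$$\int\langle b',x_i(u)\rangle^2\Lambda_j(du)\le\Xi_i\|b'\|_S^2\qquad\text{for all }b'\in\mathcal B\text{ and }j\le r.$$

Because $|\psi|\le1$, the Cauchy–Schwarz inequality gives $|\langle\Psi_i(b),b'\rangle|\le(2^r\Xi_i^{1/2}+3R)\|b'\|_S$. Taking the supremum over $b'$ and using $\hat S^{-1}\le2S^{-1}$,

$$E\langle\Psi_i(b),\hat S^{-1}\Psi_i(b)\rangle\le CN.\tag{18}$$

Now set $\kappa_0=4/\mu_0$ and $e_i=E\|b^{(i)}-b^\circ\|_{\hat S}^2$. The projection $\Pi$ is nonexpansive in the norm $\|\cdot\|_{\hat S}$ and fixes $b^\circ$. The iterate $b^{(i)}$ is independent of subject $i$. Expanding the square in (8) and using (17) and (18), we get for $\kappa\ge\kappa_0$

$$e_{i+1}\le\Big(1-\frac2{i+1}\Big)e_i+\frac{C\{\delta_N^2+A(\rho)\}}{i+1}+\frac{CN}{(i+1)^2}.$$

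Multiply by $i(i+1)$ and sum over $i\le n_2$. The terms in $e_i$ telescope, leaving

$$e_{n_2+1}\le C\{\delta_N^2+A(\rho)+N/n\}.$$

On $\mathcal E$, the conditional mean squared error of $\hat L$ is at most $4e_{n_2+1}+2A(\rho)$.

Off $\mathcal E$, the construction ensures that $|\hat b|_2^2\le8R^2/\rho$. This event therefore contributes at most $C\rho^{-1}e^{-N/4}\le C\delta_N^2$, and (12) follows. Parts (a) and (b) follow by substitution. The last assertion holds because $H$ is $K$-Lipschitz by (A.4). ∎

### Proof of the Corollary.

Write $\|\beta\|_e^2=\int|\hat\beta(\omega)|^2(1+|\omega|)^{2e-a}d\omega$ for the squared Sobolev norm of order $e-a/2$. Multiply $\mu$ and $B$ by a smooth compactly supported function of $t$ that equals one near $[-\eta,T+\eta]$. Then

$$B(t,\omega)=\int\tilde B(\xi,\omega)e^{\mathrm i\xi t}d\xi,\qquad|\tilde B(\xi,\omega)|\le C_j'(1+|\xi|)^{-j}(1+|\omega|)^{-a/2}\quad\text{for all }j.$$

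The variance of $L_u$ is the squared $L^2(d\omega)$ norm of

$$(T_u\beta)(\omega)=\int\tilde B(\xi,\omega)e^{\mathrm i\xi u}\hat\beta(\omega+\xi)\,d\xi.$$

For all real $x$ we have $(1+|\omega|)^x\le(1+|\omega+\xi|)^x(1+|\xi|)^{|x|}$. Minkowski's inequality therefore gives

$$\|(1+|\omega|)^e\partial_u^jT_u\beta\|_{L^2}\le C_{j,e}\|\beta\|_e\qquad\text{for all }j\ge0\text{ and }e\in\mathbb R.\tag{19}$$

The derivatives of positive order of $EL_u$ are also bounded by multiples of $\|\beta\|_0$, since $\mu$ is smooth. By (13), $\|\beta\|_0\le C\|L\|$. Thus (19) with $e=0$ proves (A.3) for every $\gamma$.

Condition (A.1) holds by Gaussianity. Applying (19) to differences of point masses and using Kolmogorov's criterion gives (A.2).

Let $E_e$ be the space of distributions supported on $[0,s]$ with $\|\beta\|_e<\infty$. The point mass at $\tau$ has positive distance from the closed subspace $E_0$. By (13), $\operatorname{var}(Y_u-L_u)$ is therefore bounded away from zero over all $u$ and all indices of the record. Both models in (2) hold, with $H=\Phi$, and so does (A.4). Lemma 3 gives (A.5).

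It remains to show that $A(\rho)=O(\rho^q)$ for some $q>0$. We use two known facts.

First, the spaces $E_e$, $e\in\mathbb R$, form an interpolation scale of Hilbert spaces, in each of which $C_c^\infty(0,s)$ is dense (Chandler-Wilde *et al.*, 2015). Their duals consequently form an interpolation scale too.

Second, an operator that is bounded between two complex interpolation scales, and invertible at an interior parameter value, is invertible at all nearby values (Šneĭberg, 1974).

By (19), the covariance form defines a bounded operator $E_e\to(E_{-e})^*$ for every $e$. It is invertible at $e=0$ by (13) and the Lax–Milgram lemma. It is hence invertible for some $e$ with $0<e<(a-1)/2$. For this $e$ the point mass at $\tau$ has finite norm $\|\cdot\|_e$, so covariance with $X(\tau)$ defines an element of $(E_{-e})^*$. The unique solution $\beta^*\in E_0$ of the normal equations for predicting $X(\tau)$ therefore lies in $E_e$.

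Since $E_e$ interpolates between $E_0$ and $E_{a/2}=L^2[0,s]$,

$$\inf_{b_1\in L^2[0,s]}\Big(\|\beta^*-b_1\|_0^2+\rho\int b_1^2\Big)\le C\rho^{2e/a}.$$

In both models $L^*$ is an affine function of the best linear predictor. The intercept needed to match its mean stays bounded, because $|\int\mu b_1|\le C\|b_1\|_0$. Thus $A(\rho)=O(\rho^{2e/a})$, and Theorem 2 applies. ∎

### Proof of Theorem 3.

The upper bounds follow from Theorem 2. In (b), Kolmogorov's criterion gives (A.2) uniformly over the class, we may take $R=1$, and $A(\rho)\le\rho$.

Both lower bounds use the same construction. Let $X$ be centered Gaussian with covariance $G_0$ on $[0,1]$. Put $S_g=\int gX$ and $v_g=\operatorname{var}(S_g)$. For $v_g\le1/16$, let $P_g$ be the law of the pair under which $Y\mid X\sim N(S_g,1-v_g)$. The Kullback–Leibler divergence satisfies

$$\mathrm{KL}(P_g,P_0)=-\tfrac12\log(1-v_g)\le v_g.\tag{20}$$

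By Stein's identity, the projection of $F_g(0\mid X_\nu)$ onto the closed linear span of $X$ is $-S_g/(2\pi)^{1/2}$. Hence

$$E\{F_g(0\mid X_\nu)-F_{g'}(0\mid X_\nu)\}^2\ge v_{g-g'}/(2\pi).\tag{21}$$

Fix a nonzero $\chi\in C_c^\infty(0,1)$. For $h>0$ and $\sigma\in\{-1,0,1\}^p$, let

$$g_\sigma(t)=h\sum_{l=1}^p\sigma_l\chi'(pt-l+1),\qquad\mathcal I(x)=\int|\hat g_\sigma(\omega)|^2|\omega|^x\,d\omega.$$

We have $\int g_\sigma=0$ and $|t|^{a-1}=c_a\int(1-\cos\omega t)|\omega|^{-a}d\omega$. It follows that $v_{g_\sigma}=c_a\mathcal I(-a)$.

The summands of $g_\sigma$ have disjoint supports, as do those of its derivative and its antiderivative. So $\mathcal I(x)\asymp h^2p^{x-1}\sum\sigma_l^2$ for $x=-2,0,2$. By Hölder's inequality,

$$\mathcal I(-a)\le\mathcal I(-2)^{a/2}\mathcal I(0)^{1-a/2},\qquad\mathcal I(0)\le\mathcal I(-a)^{2/(2+a)}\mathcal I(2)^{a/(2+a)}.$$

Therefore

$$v_{g_\sigma}\asymp h^2p^{-a-1}\sum_l\sigma_l^2.\tag{22}$$

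For $p\ge8$, the Varshamov–Gilbert bound supplies the zero vector and at least $2^{p/8}$ further vectors in $\{0,1\}^p$, with pairwise Hamming distances at least $p/8$. By (20)–(22) and Fano's inequality (Tsybakov, 2009, Theorem 2.5), there are $c_1,c_2>0$ such that

$$nh^2p^{-a}\le c_1p\quad\Longrightarrow\quad\text{the minimax risk over these }P_{g_\sigma}\text{ is at least }c_2h^2p^{-a}.\tag{23}$$

For (b), take $p=\lceil n^{1/(a+1)}\rceil$, and let $h$ be a small constant with $h\sup|\chi'|\le1/4$. By (10) and (11), the process with covariance $G_{g_\sigma}$ produces pairs with law $P_{g_\sigma}$. Its spectral density is at most $3f_0/2$, which gives the required bound on increments. Its probit slope $-g_\sigma/(1-v_{g_\sigma})^{1/2}$ has norm at most one. It thus belongs to the class, and (23) gives the bound $cn^{-a/(a+1)}$.

For (a), take $a=2$, $p=\lceil n^{1/(2\gamma+1)}\rceil$ and $h=h_0p^{1-\gamma}$, with $h_0$ small. Let $X$ have covariance $G_0$ on the whole line. For $g=g_\sigma$, put

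$$Y_u=Y=S_g+(1-v_g)^{1/2}\xi,$$

where $\xi$ is an independent standard normal variable. Then (20) also holds for the complete data, and (23) gives the bound $cn^{-2\gamma/(2\gamma+1)}$. It remains to check that these laws belong to the class.

Conditions (A.1)–(A.4) hold because $X$ is a stationary Gaussian process with Brownian roughness and $v_g\le1/16$. Taking for $b$ in (4) either zero or the true coefficient gives

$$A(\rho)\le Cp^{-2\gamma}\min(1,\rho p^2)\le C\rho^{\min(\gamma,1)},$$

which implies (5).

In (A.5), the term $E\{\Phi(L'_u)L_u\}$ is constant in $u$ and bounded by $\|L\|$. The other term is

$$E\{I(Y\le0)L_u\}=\frac{\beta_0}2-\frac1{(2\pi)^{1/2}}\operatorname{cov}\Big\{\int g(t+u)X(t)\,dt,\ L_0\Big\},$$

where $|\beta_0|\le\|L\|$. Applying (22) with $\chi^{(j)}$ in place of $\chi$ bounds the $j$th derivative of this covariance by $C_jp^{j-\gamma}\|L\|$. For $j=\lceil\gamma\rceil-1$, the increment of that derivative over a distance $x$ is at most

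$$C\min(p^{j-\gamma},\,p^{j+1-\gamma}x)\,\|L\|\le Cx^{\gamma-j}\|L\|.$$

This proves (A.5). ∎
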